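# Pairwise Monomial Bases for Learning Optimal Feedback Laws with a Clock Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for polynomial feedback laws learned from the closed loop cost relies on bases that can approximate the value function. We show that a much smaller basis suffices if the system has a clock, that is, an unactuated coordinate whose velocity does not vanish along the optimal trajectories. We assume that the value function is $C^{1,1}$, that the optimal trajectories stay inside the computational domain, and that each control acts on one coordinate. A fixed family of monomials, each in at most two variables, then gives arbitrarily small excess cost on a finite horizon, uniformly on a compact set of initial conditions. Under a stability hypothesis the same holds on the infinite horizon for an exponentially decaying clock, which can be appended to any problem. For a single control, every universally consistent basis defined by restricting interactions and coordinate degrees contains this family. An example in dimension $d$ needs $2^{d-2}$ monomials for an accuracy of order $d^{-3}$, but only polynomially many once a clock is appended.

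**Keywords:** optimal feedback control, closed loop learning, sparse polynomials, interaction order, lower bounds.

## 1. Introduction

A polynomial method for optimal feedback control starts with the choice of a basis, and in high dimension this choice decides whether the method can be carried out. Azmi, Kalise and Kunisch (2021) fit sparse polynomials to samples of the value function and its gradient. Kunisch, Vásquez-Varas and Walter (2022), building on Kunisch and Walter (2021), minimize the closed loop cost instead. They prove convergence for total degree and hyperbolic cross bases, and they discard the monomials that do not affect the feedback.

Later work treats finite horizons and nonsmooth value functions (Kunisch and Vásquez-Varas, 2023a,b). The general convergence theorem of Kunisch and Vásquez-Varas (2024) assumes that the ansatz is dense in $C^1$ (their Hypothesis 3.10). Sperl, Saluzzi, Grüne and Kalise (2023) use sums of functions of few variables. They require decaying sensitivities, and the number of variables per summand grows with the accuracy. In these results a good feedback law is obtained from a good approximation of the value function.

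Here we ask how far the basis in the convergence theorem of Kunisch, Vásquez-Varas and Walter can be reduced. We keep their regularity and boundedness hypotheses and let each control act on one coordinate. The results are as follows.

- If there is a clock $s$, then on a finite horizon the monomials $x^as^b$ and $x^ay_i$ suffice, where $x$ runs through the actuated coordinates and $y_i$ through all coordinates (Theorem 1). For $s'=-s$ and under a stability hypothesis, they also suffice on the infinite horizon (Theorem 2).
- Without a clock, monomials in at most nine variables suffice on a finite horizon, provided that two unactuated coordinates never stop simultaneously (Theorem 4).
- For one control, the family in Theorem 1 is the smallest possible among bases defined by interaction and degree restrictions (Theorem 6 and Corollary 7).
- In an explicit example, appending a clock reduces the required number of monomials from exponential to polynomial in the dimension (Theorem 8).

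The positive results hold for every initial condition in a compact set, so they do not come from memorizing training trajectories. Nor do they come from approximating the value function, which these bases in general cannot do.

The construction combines several known ideas. Sliding motion realizes an equivalent control that is not written in the feedback law (Utkin, 1977). Signaling through the plant goes back to Witsenhausen (1968). The closest result we know is that of Miller and Davison (2011), where decentralized periodic controllers approach the centralized cost of linear-quadratic problems. Their controllers have memory, whereas ours are static polynomials for nonlinear systems. Flows of restricted families of vector fields approximate general maps (Li, Lin and Shen, 2023), but we must also reproduce the control in $L^2$. We further use min–max representations (McShane, 1934; Ovchinnikov, 2002).

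Sections 2 and 3 introduce the problem and the basis. The convergence results are stated in Section 4 and proved in the Appendix. Section 5 contains the lower bounds for the basis, and Section 6 the example.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $t_+=\max(t,0)$.

## 2. Statement of the Problem

We consider the value function

$$V(y_0)=\inf_{u\in L^2((0,\infty);\mathbb R^m)}\int_0^\infty\Big(\ell(y)+\frac\beta2|u|^2\Big)dt,\qquad y'=f(y)+Bu,\quad y(0)=y_0 .$$

Here $f:\mathbb R^d\to\mathbb R^d$ is Lipschitz on bounded sets, $\ell\ge0$ is $C^1$, $f(0)=0$, $\ell(0)=0$ and $\beta>0$. Throughout,

$$B=(I_m,0)^\top .$$

Every matrix of full column rank takes this form after a linear change of the state. Monomials always refer to these coordinates.

Let $\Omega=(-l,l)^d$ and let $K\subset\Omega$ be compact. A function $v\in C^{1,1}(\overline\Omega)$ defines the feedback law $u_v=-\beta^{-1}B^\top\nabla v$. For $T\in(0,\infty]$, let $\mathcal J_T(v;y_0)$ be the cost on $(0,T)$ of the solution of $y'=f(y)+Bu_v(y)$, $y(0)=y_0$. It is set to $\infty$ if the solution leaves $\overline\Omega$. Our standing hypothesis is the following.

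**(H1)** $V\in C^{1,1}(\overline\Omega)$, and the trajectories $y^*(\cdot\,;y_0)$ generated by $u_V$, with $y_0\in K$, stay in a compact subset of $\Omega$.

Then $V$ solves the Hamilton–Jacobi–Bellman equation $\ell+\nabla V\cdot f=\frac\beta2|u_V|^2$. Differentiating $V$ along a trajectory in $\overline\Omega$ gives the excess cost

$$\mathcal E_T(v;y_0):=\mathcal J_T(v;y_0)+V(y(T))-V(y_0)=\frac\beta2\int_0^T|u_v(y)-u_V(y)|^2dt \tag{1}$$

for $T<\infty$. We put $\mathcal E_T=\infty$ if the trajectory leaves $\overline\Omega$. In particular $\mathcal J_T\le V+\mathcal E_T$.

In the examples we use the converse. Let a smooth $V\ge0$ solve the equation on $\mathbb R^d$, let its closed loop exist for all positive times, and let $\ell\ge V/2$. Then $V$ is the value function. Indeed, (1) holds for open loop controls as well, and finite cost forces $\liminf_{T\to\infty}V(y(T))=0$.

## 3. Polynomial Learning Problem

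Given monomials $\phi_j$ and training points $y_0^1,\dots,y_0^I\in K$, the learning problem of Kunisch, Vásquez-Varas and Walter (2022) is

$$\min_\theta\ \frac1I\sum_{i=1}^I\mathcal J_T\Big(\sum_j\theta_j\phi_j;y_0^i\Big)+\gamma\Big(\frac{1-r}2|\theta|_2^2+r|\theta|_1\Big), \tag{2}$$

with $\gamma>0$ and $r\in[0,1]$. For $T<\infty$, we call a set $X$ of monomials *consistent* if

$$\inf_{v\in\operatorname{span}X}\ \sup_{y_0\in K}\mathcal E_T(v;y_0)=0 .$$

For $m<d$, let $X_n$ consist of the monomials of total degree between $2$ and $n$ of the form

$$y_k^ay_d^b\quad\text{or}\quad y_k^ay_i,\qquad 1\le k\le m,\quad 1\le i\le d,\quad a\ge1,\quad b\ge0 .$$

Put $X_\infty=\bigcup_nX_n$. The set $X_n$ has at most $mn(n+d)$ elements. For $m=1$ its feedback laws have the form

$$u(y)=\alpha(y_1,y_d)+b(y_1)\cdot y .$$

Mixed differences in three distinct variables vanish on $\operatorname{span}X_\infty$. Hence, for $d\ge3$, this space in general contains no good approximation of $V$.

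## 4. Convergence

The three theorems of this section are proved in the Appendix.

**Theorem 1.** *Assume (H1), $m<d$ and $T<\infty$. If $f_d(y^*(t;y_0))\ne0$ for all $t\in[0,T]$ and $y_0\in K$, then $X_\infty$ is consistent.*

For the infinite horizon we add a stability hypothesis.

**(H2)** $y^*(t;y_0)\to0$ as $t\to\infty$, uniformly on $K$. Moreover, there are a quadratic form $v_0$, an inner product with norm $\|\cdot\|$, and $\mu,r_0>0$ such that
$$\langle y,f(y)+Bu_{v_0}(y)\rangle\le-\mu\|y\|^2\qquad\text{for }\|y\|\le r_0 .$$

This holds if $f$ is differentiable at $0$, $V$ is $C^2$, the optimal trajectories from $K$ tend to $0$, and the linearized optimal closed loop is exponentially stable. One takes for $v_0$ the quadratic Taylor polynomial of $V$. Kunisch, Vásquez-Varas and Walter (2022, Proposition 1) use hypotheses of this kind for infinite horizon feasibility.

**Theorem 2.** *Assume (H1), (H2), $m<d$, $f_d(y)=-y_d$ and $K\subset\{y_d>0\}$. For every $\eta>0$ there is $v\in\operatorname{span}X_\infty$ such that*
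$$\mathcal J_\infty(v;y_0)\le V(y_0)+\eta\qquad\text{for all }y_0\in K .$$
*For this feedback law the origin is locally exponentially stable and attracts $K$.*

Any problem satisfying (H1) and (H2) falls under Theorem 2 after the equation $s'=-s$ is appended, with $s(0)$ in a compact subset of $(0,l)$. The new variable changes neither the cost nor the optimal feedback law.

**Corollary 3.** *Assume the hypotheses of Theorem 1, or those of Theorem 2 with $T=\infty$. For every $\eta>0$ there are $n_0$ and $\gamma_0>0$ with the following property. For $n\ge n_0$, $\gamma\le\gamma_0$ and every training set in $K$, problem (2) with basis $X_n$ is feasible, and its value is at most $\frac1I\sum_iV(y_0^i)+\eta$.*

*Proof.* Insert into (2) a polynomial given by the theorem with tolerance $\eta/2$. Choose $\gamma_0$ so that its penalty is at most $\eta/2$. ∎

An oscillating system may have no clock among its own coordinates. For this case let $Y$ be the set of monomials of degree at least two of the form

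$$y_k^ay_{d-1}^by_d^c\,y^\alpha,\qquad k\le m,\quad a\ge1,\quad \alpha_1+\dots+\alpha_d\le6 .$$

Each involves at most nine variables, and $O(md^6n^3)$ of them have degree at most $n$.

**Theorem 4.** *Assume (H1), $m\le d-2$ and $T<\infty$. If $(f_{d-1},f_d)(y^*(t;y_0))\ne0$ for all $t\in[0,T]$ and $y_0\in K$, then $Y$ is consistent.*

Suppose that $Z=\{y\in\overline\Omega:f_{d-1}(y)=f_d(y)=0\}$ has zero $(d-1)$-dimensional Hausdorff measure. The initial conditions that violate the last hypothesis lie in the image of $Z\times[0,T]$ under a Lipschitz backward flow. They therefore form a closed Lebesgue null set, and Theorem 4 applies to every compact subset of $K$ that avoids it. The condition on $Z$ holds for the planar Cucker–Smale model, with the position of one agent as $(y_{d-1},y_d)$.

**Remark 5.** The mechanism behind Theorem 1 can be seen in the plane of an actuated coordinate $x$ and the clock $s$. The feedback law is larger than the desired control, except in thin strips around finitely many lines. These act as moving barriers for $x$. Each barrier has many gates, and each gate tests one affine inequality in the state. A barrier that moves too slowly soon lets the trajectory through, while a barrier with the correct speed and the correct tests holds it. Thus the control is almost never too small, and its mean is not too large. Together these two facts give closeness in $L^1$ on every trajectory.

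## 5. Lower Bounds for the Basis

Let $m=1$, $d\ge3$, $\beta=1$, $l=2$, and write $y=(x,z,s)$ with $z\in\mathbb R^{d-2}$. Fix a smooth function $\zeta$ supported in $[\frac12,1]$, with $|\zeta|,|\zeta'|\le\frac12$ and infinitely many sign changes. Define

$$W(z,s)=e^{s^2}+\frac{|z|^2}{1+|z|^2}\zeta(s),\qquad V=(\cosh x-1)W,$$
$$f(y)=(0,0,-s),\qquad \ell=\tfrac12(\partial_xV)^2+s\,\partial_sV .$$

We have $W\ge\frac12$ and $s\,\partial_sW\ge0$, so that $\ell\ge V/2$. Thus $V$ is the value function and $u_V=-W\sinh x$. The hypotheses of Theorem 1 hold for $T=1$ and $K=[-1,1]^{d-1}\times[\frac12,1]$.

**Theorem 6.** *Every set of monomials that is consistent for this problem contains*

*(a) monomials $x^as^b$ with arbitrarily large $a$;*

*(b) monomials $x^as^b$ with $a\ge1$ and arbitrarily large $b$;*

*(c) for each $i$, monomials $x^as^bz_i^c$ with $a,c\ge1$ and arbitrarily large $a+b$.*

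*Proof.* Choose $v_n$ in the span with $\sup_K\mathcal E_1(v_n;\cdot)\to0$, and put $u_n=u_{v_n}$. By (1), $u_n-u_V$ tends to zero in $L^2(0,1)$ along the trajectories of $u_n$. By Gronwall's inequality these trajectories converge uniformly to the optimal ones.

(a) Otherwise the degree of $u_n(x,0,s)$ in $x$ is bounded by some $D$. Take $D+2$ initial points $(x^j,0,1)$ with distinct $x^j\in[\frac12,1]$. Along a subsequence there is a time $t$ at which all $D+2$ controls converge to the optimal ones. At this time the trajectories share the value of $s$, and their $x$-components have distinct positive limits. The divided difference of order $D+1$ of $u_n(\cdot,0,s)$ at these components is zero. In the limit, a divided difference of $\sinh$ at positive nodes vanishes. This is impossible, because all derivatives of $\sinh$ are positive there.

(b) Otherwise the degree of $u_n(x,0,s)$ in $s$ is bounded by some $D$. Take $D+2$ initial points $(1,0,s^j)$ with distinct $s^j\in[\frac12,1]$. Along the optimal trajectories $x$ decreases strictly. Over a common interval $[x_1,1]$ they are graphs $s=\sigma_j(x)>0$. These graphs are disjoint, since they solve the same scalar differential equation.

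Choose $\delta_n\downarrow0$ such that the $L^2$ errors of the controls are at most $\delta_n^2$. The times at which an error exceeds $\delta_n$ have measure at most $\delta_n^2$. The distance that $x$ travels during these times therefore tends to zero. For large $n$ there is consequently a level $x_n\in[(1+x_1)/2,1]$ that each of the $D+2$ trajectories attains at a time with error at most $\delta_n$.

Along a subsequence $x_n\to\bar x$, and the corresponding values of $s$ tend to $\sigma_j(\bar x)$. As in (a), a divided difference of $e^{s^2}$ of order $D+1$ vanishes at distinct positive nodes. This is again impossible.

(c) Otherwise, with $e_i$ the $i$-th unit vector, the polynomials
$$\Delta_n(x,s)=u_n(x,e_i,s)-u_n(x,0,s)$$
have bounded degree. Write $\Delta_n=t_n\widehat\Delta_n$ with $t_n\ge0$ and $\widehat\Delta_n$ of unit coefficient norm. Along a subsequence $\widehat\Delta_n\to\widehat\Delta\ne0$.

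Suppose that $\widehat\Delta(x_0,s_0)>0$ at a point of $[\frac12,1]^2$. For large $n$ and a short time independent of $n$, the trajectories from $(x_0,e_i,s_0)$ and $(x_0,0,s_0)$ stay where $\Delta_n\ge0$. By the scalar comparison principle, the $x$-component of the first is at least that of the second. Passing to the limit and differentiating at $t=0$ gives $\zeta(s_0)\le0$.

The case $\widehat\Delta(x_0,s_0)<0$ is symmetric, so $\widehat\Delta\,\zeta\le0$ on the square. Since $\zeta$ changes sign infinitely often, $\widehat\Delta(x_0,\cdot)\equiv0$ for every $x_0\in[\frac12,1]$. This contradicts $\widehat\Delta\ne0$. ∎

Let $\mathcal G$ be a family of subsets of $\{1,\dots,d\}$ that is closed under taking subsets, and let $D\in(\mathbb N\cup\{\infty\})^d$. Denote by $X(\mathcal G,D)$ the monomials $y^\alpha$ of degree at least two with $\{i:\alpha_i>0\}\in\mathcal G$ and $\alpha_i\le D_i$ for all $i$.

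**Corollary 7.** *Let $m=1$ and $d\ge3$. The set $X(\mathcal G,D)$ is consistent for all data satisfying the hypotheses of Theorem 1 if and only if it contains $X_\infty$.*

*Proof.* Sufficiency is Theorem 1. Conversely, Theorem 6 gives $D_1=D_d=\infty$, as well as $\{1,i\}\in\mathcal G$ and $D_i\ge1$ for all $i$. ∎

## 6. An Example in High Dimension

Let $m=d\ge2$, $f=0$, $\beta=1$, $l=2$ and $K=[-1,1]^d$. With $\sigma(y)=y_1+\dots+y_d$, put

$$V(y)=\frac{|y|^2}2+\frac{1-\cos\pi\sigma(y)}{2\pi^2d},\qquad \ell=\frac12|\nabla V|^2 .$$

The eigenvalues of $\nabla^2V$ lie in $[\frac12,\frac32]$ for every $d$. Hence $\ell\ge V/2$, and $V$ is the value function. The optimal feedback law is

$$(u_V)_k=-y_k-\frac{\sin\pi\sigma(y)}{2\pi d}.$$

It leaves $K$ invariant and gives $|y^*(t)|\le e^{-t/2}|y_0|$. The *extended problem* is obtained by appending $s'=-s$, with initial conditions in $K'=K\times[\frac12,1]$. In this section $L^2$ norms on $K$ and $K'$ use normalized Lebesgue measure.

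**Theorem 8.**

*(a) Every polynomial $v(y)$ with fewer than $2^{d-2}$ monomials, of any degree and with any coefficients, satisfies*
$$\|\mathcal J_\infty(v;\cdot)-V\|_{L^2(K)}>10^{-5}d^{-3}.$$

*(b) In the extended problem, every polynomial $v(y,s)$ with fewer than $2^{d-2}$ monomials satisfies*
$$\|u_v-u_V\|_{L^2(K')}^2\ge(16\pi^2d)^{-1}.$$

*(c) There is an absolute constant $c_0$ with the following property. For every $\eta\in(0,\frac12]$, the extended problem admits a polynomial $v$ with at most $(d/\eta)^{c_0}$ monomials, each in at most two variables, such that $\mathcal J_\infty(v;\cdot)\le V+\eta$ on all of $K'$.*

*Proof.* For $S\subset\{1,\dots,d\}$, let $L_S\subset L^2(K)$ consist of the functions that are odd in $y_i$ for $i\in S$ and even in the other variables. These spaces are mutually orthogonal, and each monomial lies in one of them. Expand $\prod_j(\cos\pi y_j+\mathrm i\sin\pi y_j)$. This shows that $\cos\pi\sigma$ has a component of squared norm $2^{-d}$ in every $L_S$ with $|S|$ even. The same holds for $\sin\pi\sigma$ with $|S|$ odd.

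(a) We may assume $v(0)=0$. At least $2^{d-2}$ spaces $L_S$ with $S\neq\emptyset$ and $|S|$ even contain no monomial of $v$. Therefore

$$\|v-V\|_{L^2(K)}^2\ge(16\pi^4d^2)^{-1}. \tag{3}$$

Put $e=\mathcal J_\infty(v;\cdot)-V\ge0$. We may assume $\|e\|_{L^2(K)}\le1$. A trajectory of finite cost tends to $0$ along a sequence of times. Since $y'=u_v=-\nabla v$, integration along this trajectory gives

$$v(y_0)=\int_0^\infty|u_v|^2dt,\qquad V(y_0)=\int_0^\infty u_v\cdot u_V\,dt,\qquad e(y_0)=\frac12\int_0^\infty|u_v-u_V|^2dt .$$

By the Cauchy–Schwarz inequality, $|v-V|^2\le4(V+e)e$. Since $V\le d$ on $K$, we obtain $\|v-V\|_{L^2(K)}^2\le8d\|e\|_{L^2(K)}$. With (3) this gives
$$\|e\|_{L^2(K)}\ge(128\pi^4d^3)^{-1}>10^{-5}d^{-3}.$$

(b) Fix $s$ and $k$. At least $2^{d-2}$ spaces $L_S$ with $S\ne\{k\}$ and $|S|$ odd contain no monomial of $\partial_kv(\cdot,s)$. The squared error in the $k$-th component is thus at least $\frac14(2\pi d)^{-2}$. Sum over $k$ and average over $s$.

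Part (c) is proved in the Appendix. ∎

At the accuracy $10^{-5}d^{-3}$, the clock thus reduces the number of monomials from exponential to polynomial. By (b), no such reduction occurs if one asks for an $L^2$ approximation of the feedback law itself to this accuracy.

## 7. Conclusion

Under (H1), a clock makes pairwise monomials consistent for closed loop learning, uniformly in the initial condition. For a single control, no further restriction of the interactions or of the coordinate degrees is possible. We have not decided whether the mixed monomials $x^as^b$ can be thinned out in other ways.

The positive results are existence statements. The feedback laws have very large gains, the exponent $c_0$ is very large, and for a general value function our bound on the degree is exponential in $d$. We do not claim robustness to measurement errors, or that a descent method finds these laws.

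## Appendix

Unless stated otherwise, Lipschitz constants refer to $|\cdot|_\infty$ on $\overline\Omega$. Fix $k\le m<d$ and write $x=y_k$, $s=y_d$. The first lemma uses the following data:

- a number $M\ge1$;
- Lipschitz functions $g,h$ and affine functions $A_1,\dots,A_N$, all real valued and bounded by $M$ in absolute value on $\overline\Omega$;
- a Lipschitz multiplier $\psi:\mathbb R\to[0,1]$;
- nonempty sets $S_1,\dots,S_J\subset\{1,\dots,N\}$ with $J\le N$, and the target $F=\min_j\max_{\nu\in S_j}A_\nu$.

We call $\varepsilon\in(0,\frac1{10}]$ *admissible* if $1/\varepsilon$ bounds $5M$, $l$, $N$, and the Lipschitz constants of $g$, $h$, $\psi$, $A_\nu$ and $\psi(x)A_\nu$.

A *test family* for $\varepsilon$, of width $\vartheta\in(0,\varepsilon^{63}]$, consists of functions $\chi_1,\dots,\chi_N:\mathbb R\to[0,1]$ with disjoint supports and Lipschitz constants at most $1/\vartheta$. We require that every interval of length $\varepsilon^{63}$ contain, for each $\nu$, an interval of length $\vartheta$ on which $\chi_\nu=1$. We set

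$$\Theta(y)=\sum_\nu\chi_\nu(x)\big(A_\nu(y)+M\big)\in[0,2M].$$

**Lemma 9.** *For admissible $\varepsilon$ and any test family, there is a function $a:[-l,l]^2\to[-3M,M]$, with Lipschitz constant at most $\vartheta^{-4}$, for which the following holds. Let $y:[t_0,t_1]\to\overline\Omega$ be a $C^1$ curve with*
$$|y'|_\infty\le\varepsilon^{-1},\qquad s'=h(y),\qquad |h(y)|\ge\varepsilon,\qquad x'=g(y)+q(t),$$
*where $\big|q-\psi(x)\big(a(x,s)+\Theta(y)\big)\big|\le\varepsilon$. Then*
$$\int_{t_0}^{t_1}|q-\psi(x)F(y)|\,dt\le22\,\varepsilon\,(1+t_1-t_0).$$

*Proof.* We proceed in five steps.

*Step 1: construction.* Put $\tau=\varepsilon^6$, $w=\vartheta^3$, $R=\varepsilon^{-17}$ and $\varphi(t)=(1-|t|)_+$. A *line* is a triple $(j,c,r)$ with

$$1\le j\le J,\qquad c\in\varepsilon^2\mathbb Z,\quad 0<|c|\le\varepsilon^{-2},\qquad r\in\varepsilon^7(\mathbb Z+j/N),\quad |r|\le3\varepsilon^{-3}.$$

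To a line we attach the function $\xi=x-cs-r$ and the strip $\{|\xi|\le w\}$. There are at most $14\varepsilon^{-15}\le R$ lines. Define

$$a(x,s)=M-\max_{(j,c,r)}\varphi(\xi/w)D_j(x),\qquad D_j=2M\Big(1+\sum_{\nu\notin S_j}\chi_\nu\Big).$$

The stated range and Lipschitz bound follow directly. Since the supports of the $\chi_\nu$ are disjoint, we have three further properties.

- (P1) Outside all open strips, $a+\Theta\ge M$.
- (P2) Where $\xi=0$ for a line $(j,c,r)$, we have $a+\Theta\le-M+\sum_{\nu\in S_j}\chi_\nu(A_\nu+M)\le\max_{\nu\in S_j}A_\nu$.
- (P3) If a point lies only in the strip of $(j,c,r)$, and $\chi_\nu(x)=1$ for some $\nu\in S_j$, then $a+\Theta\ge A_\nu$.

Put $G=\psi(x)F$, so that $|q-G|\le5M\le\varepsilon^{-1}$. It suffices to prove $\int|q-G|\,dt\le22\varepsilon\tau$ on an interval of length $\tau$, because a shorter remaining interval contributes at most $\varepsilon$.

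Fix such an interval, let $\bar y$ be the initial point of the curve on it, and set $\lambda_c=(ch-g-G)(\bar y)$. On this interval $y$ varies by at most $\varepsilon^5$. Hence each of the functions $ch-g-G$ and $ch-g-\psi A_\nu$ varies by at most $\varepsilon^2+2\varepsilon^4\le\varepsilon$. For every line,

$$\xi'=g+q-ch=(q-G)-(ch-g-G). \tag{4}$$

*Step 2: an upper bound for the mean.* Choose $j$ with $F(\bar y)=\max_{\nu\in S_j}A_\nu(\bar y)$. Consecutive values of $\lambda_c$ differ by at most $2\varepsilon^2M\le\varepsilon$. The extreme values lie beyond $\pm1$, since $|h(\bar y)|\ge\varepsilon$. We can therefore choose $c$ with $\lambda_c\in[3\varepsilon,4\varepsilon]$, and then $r$ with $\xi(\bar y)\in[-\varepsilon\tau,0)$.

Whenever $\xi=0$, (P2) gives $\xi'\le-\lambda_c+2\varepsilon<0$. Thus $\xi$ stays negative, and (4) yields

$$\int(q-G)\,dt\le\varepsilon\tau+5\varepsilon\tau=6\varepsilon\tau. \tag{5}$$

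*Step 3: intersections of strips.* Distinct lines of equal slope have offsets at least $\varepsilon^8$ apart, so their strips are disjoint. Two strips of different slopes meet only over an $s$-interval of length at most $4w\varepsilon^{-2}$. As $s$ is monotone with $|s'|\ge\varepsilon$, this corresponds to one time interval of length at most $4w\varepsilon^{-3}$.

Remove all these time intervals. Their total length is at most $2R^2w\varepsilon^{-3}\le\varepsilon^2\tau$. At most $R^2$ intervals remain, which we call *regular*. On them the curve lies in at most one strip at a time.

*Step 4: slow lines are left quickly.* Call a line $(j,c,r)$ *slow* if $\lambda_c\le-3\varepsilon$. For such a line choose $\nu\in S_j$ with $A_\nu(\bar y)\ge F(\bar y)$. Whenever $a+\Theta\ge A_\nu$, we have

$$\xi'\ge-\lambda_c-2\varepsilon\ge\varepsilon. \tag{6}$$

On a regular interval, (P1) shows that (6) holds at $\xi=\pm w$. So the times spent in this strip form a single interval.

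Suppose that this visit lasts longer than $2\varepsilon^{60}$. Since $|c|\ge\varepsilon^2$ and $|s'|\ge\varepsilon$, the coordinate $x$ changes by at least $2\varepsilon^{63}-2w\ge\varepsilon^{63}$. It therefore traverses an interval of length $\vartheta$ on which $\chi_\nu=1$. This takes time at least $\varepsilon\vartheta$. By (P3) and (6), $\xi$ increases meanwhile by at least $\varepsilon^2\vartheta>2w$, a contradiction.

The total regular time spent in slow strips is thus at most $2R^3\varepsilon^{60}\le\varepsilon^2\tau$.

*Step 5: motion inside a strip.* Fix any line and a regular interval. Let $\hat\xi$ be the truncation of $\xi$ to $[-w,w]$. Almost everywhere,

$$(\hat\xi')^2=\hat\xi'\big(H-D\,\varphi(\hat\xi/w)+e\big),\qquad |e|\le\varepsilon,$$

where $H=g-ch+\psi(M+\Theta)$ and $D=\psi D_j$ are evaluated along the curve. The absolute values of $H$ and $D$, and their Lipschitz constants in $t$, are at most $\vartheta^{-2}$.

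Both $\hat\xi'$ and $\hat\xi'\varphi(\hat\xi/w)$ have primitives bounded by $w$. After integration by parts, the terms containing $H$ and $D$ therefore contribute at most $3w\vartheta^{-2}=3\vartheta$ each. Young's inequality for the last term gives

$$\int(\hat\xi')^2dt\le12\vartheta+\varepsilon^2\operatorname{meas}\{t:|\xi|<w\}.$$

The sum over all lines and regular intervals is at most $12R^3\vartheta+\varepsilon^2\tau\le2\varepsilon^2\tau$. By the Cauchy–Schwarz inequality, the integrals of $|\xi'|$ over the regular times in the open strips add up to at most $2\varepsilon\tau$.

We now estimate $(G-q)_+$. Outside the open strips it is at most $\varepsilon$, by (P1). In a strip that is not slow it is at most $|\xi'|+4\varepsilon$, by (4). The times treated in Steps 3 and 4 contribute at most $2\varepsilon\tau$ to its integral. Hence $\int(G-q)_+dt\le8\varepsilon\tau$. Together with (5),

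$$\int|q-G|\,dt=\int(q-G)\,dt+2\int(G-q)_+dt\le22\varepsilon\tau .\qquad∎$$

The *standard test family* for $\varepsilon$ has width $\vartheta=\varepsilon^{69}/m$ and period $\varepsilon^{63}/2$. In one period, $\chi_\nu$ is the trapezoid supported on $[(4\nu-3)\vartheta,4\nu\vartheta]$ that equals one on the middle third. All $\chi_\nu$ vanish on $[-\vartheta,\vartheta]$. The coefficient $b(x)=\sum_\nu\chi_\nu(x)\nabla A_\nu$ of $y$ in $\Theta$ satisfies

$$\int_{-l}^l|b|_\infty dx\le18\,\vartheta\,\varepsilon^{-66}\le\frac{\varepsilon}{2m}. \tag{7}$$

This smallness lets us combine all $m$ controls into one gradient.

**Lemma 10.** *Let $\varepsilon\in(0,1)$. For $k\le m<d$ let $p_k(y)=\alpha_k(y_k,y_d)+b_k(y_k)\cdot y$, with $\alpha_k$ and $b_k$ Lipschitz. Suppose that $\alpha_k=0$ on $[-\rho,\rho]^2$ and $b_k=0$ on $[-\rho,\rho]$ for some $\rho\in(0,l)$, and that $\int_{-l}^l|b_k|_\infty\le\varepsilon/(2m)$. Then there is $v\in\operatorname{span}X_n$ with*
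$$|(u_v)_k-p_k|\le\varepsilon\ \text{ on }\overline\Omega,\qquad |u_v(y)|\le\varepsilon|y|\ \text{ for }|y|_\infty\le\rho .$$
*The degree $n$ is bounded by a fixed polynomial in $d$, $l$, $1/\rho$, $1/\varepsilon$ and the Lipschitz constants.*

*Proof.* We use Jackson's theorem (see Timan, 1963). A function on $[-l,l]$ or $[-l,l]^2$ with Lipschitz constant $\Lambda$ is uniformly within $Cl\Lambda/n$ of a polynomial of degree at most $n$, where $C$ is an absolute constant.

Apply it with tolerance $\delta=\varepsilon/(10d^2(1+l)^2)$ to the components of $b_k$ and to $\alpha_k/(y_k^2+y_d^2)$. Multiply the latter approximation by $y_k^2+y_d^2$. This gives polynomials $\tilde p_k=\tilde\alpha_k+\tilde b_k\cdot y$. Set

$$v=-\beta\sum_{k=1}^m\int_0^{y_k}\tilde p_k\,dy_k .$$

Then $v\in\operatorname{span}X_n$ with $n$ as stated, and

$$(u_v)_k=\tilde p_k+\sum_{j\le m,\ j\ne k}\int_0^{y_j}(\tilde b_j)_k(t)\,dt .$$

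Consequently $|(u_v)_k-p_k|\le\delta(2l^2+2dl)+\varepsilon/2\le\varepsilon$. For $|y|_\infty\le\rho$, the same formula gives $|(u_v)_k|\le\delta(2l+2d)|y|$, which implies the second estimate. ∎

Finally, let $\Phi$ have Lipschitz constant $\Lambda$, and let $\{y^j\}$ be a finite $\delta$-net of $\overline\Omega$. The function

$$F(y)=\min_j\ \max_{i,\pm}\big(\Phi(y^j)\pm\Lambda(y_i-y_i^j)\big) \tag{8}$$

satisfies $\Phi\le F\le\Phi+2\Lambda\delta$. Its affine pieces are bounded by $\max|\Phi|+2l\Lambda$, independently of the net.

**Proof of Theorem 1.** Choose a compact neighborhood $U\subset\Omega$ of the optimal trajectories on $[0,T]$ such that $|f_d|\ge\kappa>0$ on $U$. Given $\eta>0$, approximate each $(u_V)_k$ within $\eta$ by a function $F_k$ of the form (8). Fix $M\geq 1$, independent of $\eta$, that bounds $|f|_\infty$ and all affine pieces.

Take $g=f_k$, $h=f_d$ and $\psi=1$. Choose $\varepsilon\le\min(\eta,\kappa)$ admissible for all $k$, and use the standard test family. Lemma 9 gives functions $a_k$. Put

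$$p_k=\omega(y_d)\,a_k(y_k,y_d)+\Theta_k(y),$$

where $\omega:\mathbb R\to[0,1]$ is Lipschitz, vanishes near $0$, and equals one for $|y_d|\ge\varepsilon^2$. By (7), Lemma 10 gives $v\in\operatorname{span}X_\infty$ with $|(u_v)_k-p_k|\le\varepsilon$. In particular $|u_v|_\infty\le4M$, and $|y'|_\infty\le5M$ in the closed loop.

Consider a trajectory from $K$ on an interval $[0,t]\subset[0,T]$ during which it stays in $U$. The inequality $|y_d|<\varepsilon^2$ holds on at most one time interval, of length at most $2\varepsilon$. Lemma 9 applies before and after that interval. Therefore

$$\int_0^t|u_v(y)-u_V(y)|\le C\eta,$$

with $C$ independent of $\eta$ and $y_0$. Gronwall's inequality for the Lipschitz field $f+Bu_V$ gives $|y-y^*|\le C\eta$. For small $\eta$ the trajectory therefore stays in $U$ up to time $T$. Since the controls are bounded independently of $\eta$, (1) gives $\mathcal E_T\le C\eta$ on $K$. ∎

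**Proof of Theorem 2.** Deleting from $v_0$ the monomials without an actuated variable, we may assume $v_0\in\operatorname{span}X_2$. Put $g=f+Bu_{v_0}$, and decrease $r_0$ so that $\{\|y\|\le r_0\}\subset\Omega$. Let $\eta$ be small. The constants $C$ below depend neither on $\eta$ nor on the parameters chosen after it.

*Step 1: parameters.* Choose $T$ such that $\|y^*(t;y_0)\|\le\eta$ for $t\ge T$ and $y_0\in K$. Put

$$s_1=e^{-T}\min_Ky_d,\qquad s_2=e^{-\eta}s_1,\qquad T'=T+\log\frac{\max_Ky_d}{\min_Ky_d}.$$

The clock reaches $s_1$ at a time $t_1\in[T,T']$, and it reaches $s_2$ at $t_2=t_1+\eta$.

Let $L$ be the Euclidean Lipschitz constant of $f+Bu_V$, and put $\eta_1=\eta e^{-LT'}/(1+T')$. Approximate $(u_V-u_{v_0})_k$ within $\eta_1$ by $F_k$ as in (8), and add the zero function to the list $A_\nu$. Fix $M\geq 1$, independent of $\eta$, that bounds $|g|_\infty$ and these affine functions. In Lemma 9 we use $g_k$ and $h=f_d$.

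Choose $\varepsilon_1\le\min(\eta_1,s_2)$ admissible for the multiplier $1$, and put $\rho=\varepsilon_1^{63}/8$. Let $\psi$ vanish on $[-\rho,\rho]$, equal one outside $(-2\rho,2\rho)$, and be linear in between. Choose $\varepsilon_2\le\rho$ admissible for $\psi$. It will be restricted further in Step 4.

*Step 2: the feedback law.* Let $\chi_\nu$ be the standard family for $\varepsilon_2$, with width $\vartheta$ and associated functions $\Theta_k$. The products $\psi\chi_\nu$ form a test family for $\varepsilon_1$, of width $\vartheta/2$. Indeed, every interval of length $8\rho$ contains one of length $2\rho$ on which $\psi=1$.

We apply Lemma 9 twice.

- With $\varepsilon_1$, multiplier $1$, tests $\psi\chi_\nu$ and target $F_k$, it gives $a_k^1$.
- With $\varepsilon_2$, multiplier $\psi$, tests $\chi_\nu$ and target $0$, it gives $a_k^2$.

Let $\omega$ vanish for $s\le s_2$, equal one for $s\ge s_1$, and be linear in between. Define

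$$p_k=\omega(y_d)\,a_k^1+(1-\omega(y_d))\,\psi(y_k)\,a_k^2+\psi(y_k)\,\Theta_k .$$

Lemma 10 applies with $\rho$ and $\varepsilon_2$ and gives a polynomial $v_1$. Put $v=v_0+v_1$ and $q=u_{v_1}$. The closed loop is $y'=g(y)+Bq(y)$, and $|q|_\infty\le4M$.

*Step 3: the interval $[0,t_1]$.* As long as $y\in\overline\Omega$, the first application of Lemma 9 gives
$$\int|u_v-u_V|\,dt\le C\eta_1(1+T').$$
By Gronwall's inequality, $|y-y^*|\le C\eta$. Hence the trajectory stays in $\Omega$, and by (1),

$$\mathcal J_{t_1}(v;y_0)\le V(y_0)+C\eta,\qquad \|y(t_1)\|\le C\eta .$$

*Step 4: the remaining time.* While $\|y\|\le r_0$, (H2) gives

$$\frac d{dt}\|y\|\le-\mu\|y\|+C|q|\quad\text{almost everywhere}. \tag{9}$$

On $[t_1,t_2]$ we have $\int|q|\le C\eta$. The clock reaches $\varepsilon_2$ at $t_3=t_2+\log(s_2/\varepsilon_2)$. On $[t_2,t_3]$ the second application of Lemma 9 gives
$$\int|q|\le C\varepsilon_2(1+t_3-t_2)\le C\sqrt{\varepsilon_2}\le C\eta .$$
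By (9) and continuation, $\|y\|\le C\eta<r_0$ on $[t_1,t_3]$, and

$$\|y(t_3)\|\le C(\varepsilon_2/s_2)^\mu+C\sqrt{\varepsilon_2}.$$

Choose $\varepsilon_2$ so small that the ball of this radius lies in $\{|y|_\infty<\rho,\ \|y\|<r_0\}$. There $|q|\le\varepsilon_2|y|$, by Lemma 10. For small $\varepsilon_2$, the right side of (9) is then at most $-\mu\|y\|/2$. This proves the stability assertions.

It also follows that $\int_{t_1}^\infty(\|y\|+|q|)\,dt\le C\eta$. The running cost is at most $C(\|y\|+|q|)$, so $\mathcal J_\infty(v;y_0)\le V(y_0)+C\eta$. Replacing $\eta$ by $\eta/C$ concludes the proof. ∎

**Proof of Theorem 8(c).** We follow the preceding proof in dimension $d+1$, with $v_0=\frac12\sum_{k\le d}y_k^2$. Then $g$ is minus the identity. We can take the Euclidean norm and

$$\mu=r_0=1,\qquad L=\tfrac32,\qquad T=2\log\big(\sqrt{d+1}/\eta\big).$$

Each component of $u_V-u_{v_0}$ is a function of $\sigma\in[-2d,2d]$ with Lipschitz constant $1/(2d)$. Using (8) in this single variable gives $N=O(1/\eta_1)$ affine functions and $M=3$.

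All constants $C$ are now bounded by a fixed power of $d$, and the smallness required of $\eta$ is inverse polynomial in $d$. The quantities $1/\eta_1$ and $1/s_2$ are bounded by fixed powers of $d/\eta$. The choices in Steps 1 and 4 can therefore be made so that the same holds, in turn, for $1/\varepsilon_1$, $1/\rho$, $1/\varepsilon_2$ and $1/\vartheta$. By Lemma 9, it also holds for the Lipschitz constants entering Lemma 10.

Thus $n$ is at most a fixed power of $d/\eta$. So is the number of monomials, which does not exceed $dn(n+d+1)$. ∎

**Proof of Theorem 4.** Write $s=(y_{d-1},y_d)$ and $h=(f_{d-1},f_d)$. Let $U\subset\Omega$ be a compact neighborhood of the optimal trajectories on $[0,T]$ on which $|h|\ge\kappa>0$. Given $\eta>0$, choose polynomials $F_k$ with $F_k(0)=0$ and $|F_k-(u_V)_k|\le\eta$ on $\overline\Omega$. This is possible because $\nabla V(0)=0$.

Fix $k$ and write $x=y_k$, $F=F_k$. The constants $C$ may depend on the $F_k$, but not on the small parameters $\varepsilon$ and $w$ below.

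*Step 1: majorants.* For any $y^1,y^2,y^3\in\overline\Omega$ there is a polynomial $A$ of degree at most six, with coefficients bounded by $C$, such that

$$0\le A-F\le C\min_i|y-y^i|\quad\text{on }\overline\Omega. \tag{10}$$

To see this we use a Newton expansion of the type introduced by Kergin (1980). Start from

$$F(y)=F(y^1)+\sum_i(y_i-y_i^1)\int_0^1\partial_iF\big(y^1+t(y-y^1)\big)dt .$$

Expand the integrals repeatedly in the same way, using altogether the base points $y^1,y^1,y^2,y^2,y^3,y^3$. This gives a polynomial $P$ of degree at most five, with coefficients bounded by $C$, such that $|F-P|\le C\prod_i|y-y^i|^2$. Take $A=P+C\prod_i|y-y^i|^2$.

*Step 2: the feedback law.* Let $\{y^j\}\subset U$ be a finite $\varepsilon$-net of $U$. Choose $c_j\in\mathbb R^2$ with $|c_j|\le C$ and

$$c_j\cdot h(y^j)=f_k(y^j)+F(y^j)+\sqrt\varepsilon .$$

For each $j$ take finitely many planes $x-c_j\cdot s=r$. Their offsets $r$ have gaps of at most $\varepsilon^2$ and extend beyond the range of $x-c_j\cdot s$ on $[-l,l]^3$. Choose the offsets generically, so that no four planes share a point.

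Let $\{\lambda_i\}$ be a continuous partition of unity on $[-l,l]^3$, with supports of diameter at most $w\le\varepsilon^2$. For small $w$, each support meets at most three planes. Let $A_i$ be the polynomial (10) for the net points of these planes, repeated if necessary. If the support meets no plane, let $A_i=\max_{\overline\Omega}F$. Put

$$p(y)=\sum_i\lambda_i(x,s)A_i(y)-p_0\,(1-|s|/w)_+ ,$$

where $p_0$ is chosen so that $p(0)=0$. Note that $p_0\ge F(0)=0$. Then $|p|\le C$, and $p\ge F$ where $|s|\ge w$. On the planes of index $j$ we have $p\le F+C|y-y^j|$.

Write $p=\sum_\alpha b_\alpha(x,s)y^\alpha$, with $y^\alpha$ of degree at most six. For $\alpha\ne0$, the function $b_\alpha$ is bounded by $C$ and supported within distance $w$ of the planes. Hence $\int|b_\alpha|\,dx\to0$ as $w\to0$, uniformly in $s$.

Now fix a sufficiently small $w$ and approximate the $b_\alpha$ uniformly by polynomials, preserving $b_0(0)=0$. Integrate in $y_k$ and sum over $k$, as in Lemma 10. The cross terms in the gradient involve only integrals of coefficients with $\alpha\neq0$, so they are arbitrarily small. We obtain $v\in\operatorname{span}Y$ such that, for each $k$, the component $q=(u_v)_k$ satisfies $|q-p|\le\varepsilon$.

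*Step 3: the estimate.* Consider a trajectory in $U$ on a time interval of length $\varepsilon$, starting within $\varepsilon$ of $y^j$. Then $|y-y^j|\le C\varepsilon$, and $\xi=x-c_j\cdot s$ satisfies

$$\big|\xi'-(q-F)+\sqrt\varepsilon\,\big|\le C\varepsilon .$$

On the planes of index $j$ we have $q-F\le C\varepsilon$, and therefore $\xi'<0$ if $\varepsilon$ is small. So $\xi$ increases by at most $\varepsilon^2$, which gives $\int(q-F)\,dt\le C\varepsilon^{3/2}$.

On the other hand, $q-F\ge-\varepsilon$ unless $|s|<w$. The latter holds for a time of at most $Cw$, since $h(y^j)\cdot s'\ge\kappa^2/2$. Thus $\int|q-F|\,dt\le C\varepsilon^{3/2}$.

Summing over the time intervals and over $k$, we obtain
$$\int_0^t|u_v-u_V|\le mT\eta+C\sqrt\varepsilon$$
as long as the trajectory stays in $U$ and $t\le T$. Choose first $\eta$ and then $\varepsilon$ small. By Gronwall's inequality, all trajectories from $K$ stay in $U$ up to time $T$. By (1), $\mathcal E_T\le\beta mT\eta^2+C\sqrt\varepsilon$ on $K$. ∎
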